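# Optimal Inter-Graph Error Bounds for Nearest Neighbor Sparse Graph Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how much the normalized Laplacian of a nearest neighbor graph changes when the edges between clusters are computed from perturbed or quantized samples. Shao, Wu, and Fu bounded this error for independent noise, large degrees, and a vanishing relative change of the degrees. We prove a deterministic bound without these assumptions. For undirected graphs it removes their dominant term, and its constant is the best possible. The optimal constant is also characterized for every positive smooth kernel. For directed graphs, we show that the additional error is governed by the largest in-degree. Finally, we determine the worst-case error up to absolute constants when the degrees are small or collapse, and when the noise is bounded. For the Gaussian kernel, matching lower bounds are given on nearest neighbor graphs of Euclidean data.

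**Index Terms**—Nearest neighbor graph, inter-graph, normalized Laplacian, perturbation bound, optimal constant

## 1 Introduction

Spectral clustering and manifold learning usually start from a $t$ nearest neighbor ($t$-NN) graph, in which each of $m$ samples is linked to the $t$ samples closest to it. To store this graph compactly, Shao, Wu, and Fu [1] cluster the data and split the edges into an *intra-graph* (within clusters) and an *inter-graph* (between clusters). The intra-graph is handled by randomized low-rank approximation. In the inter-graph, every sample is replaced by its cluster center.

Their main result [1, Theorem 2] models this replacement as $\hat x_i=x_i+\epsilon_i$, with independent, centered, bounded noise. It assumes that every degree exceeds $\delta_0=c_0m$ and that the degrees change by a relative amount $o(1)$. The inter-graph part $A_\beta$ of the normalized Laplacian then satisfies

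$$
\mathbb E\|A_\beta-\hat A_\beta\|_F^2\le \frac{2\theta^2}{\delta_0^2}\Big(1+\frac{c_1tm}{\delta_0^2}\Big)\sum_{i,j}\lambda_{ij}\big(\mathrm{Var}(\epsilon_i)+2\mathrm{Var}(\epsilon_j)\big). \tag{1}
$$

Here $\lambda_{ij}$ indicates the inter-graph edges, $\theta$ is the Lipschitz constant of the Gaussian kernel, and $c_1$ is a constant, for which the proof in [1] gives $1+o(1)$.

This bound has three limitations. Since degrees are at most $t$, a constant $c_0$ excludes sparse graphs. If $c_0$ is allowed to shrink, the second term exceeds the first by a factor of order at least $m/t$. Moreover, $k$-means residuals depend on the data and can change the degrees substantially. We address these issues as follows.

- *First*, we prove a bound for every dataset and every perturbation (Theorem 1). For undirected graphs, the second term of (1) disappears and the first is divided by three, after which no further reduction of the constant is possible. For directed graphs, $tm/\delta_0^2$ is replaced by $h/\delta_0$, where $h$ is the largest in-degree.
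- *Second*, we find the optimal constant for every positive smooth kernel (Theorem 2).
- *Third*, we give the worst-case order of the error for all lower bounds on the original and approximate degrees (Theorem 3). For bounded noise, we reduce the dependence on $c_0$ from $c_0^{-4}$ to $c_0^{-1}\log(e/c_0)$ (Theorem 4).
- *Finally*, we construct $t$-NN graphs on which the Gaussian bounds are tight (Theorem 5).

## 2 Related Work

The closest results are those of Huang et al. [2] and Yan, Huang, and Jordan [3] for dense graphs, and their adaptation to the inter-graph in [1]. They expand the normalization to first order, and bound the change of the weights and the change of the degrees separately. Valko [4, Proposition 9] bounds the Frobenius error of a quantized graph, also for degrees proportional to $m$. In contrast, we treat the two changes together, and the cancellation between them gives the optimal constant.

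Deterministic estimates are available too. Hunter and Strohmer [5] derive a Frobenius bound from a uniform entrywise bound. El Karoui and Wu [6] bound the operator norm error of the random walk matrix for degrees proportional to $m$. They exploit its invariance under rescaling of rows, an idea we also use. Keriven and Vaiter [7, Lemma 11] give an operator norm bound involving the minimum degrees of both graphs, which retains a separate term for the degree change. More recently, Divol [8] and Ageev and Aizenbud [9] studied the stability of the first eigenpairs under geometric assumptions. Our bounds concern the whole matrix and need no such assumptions.

Normalized weights also arise in attention models. The optimal Lipschitz constant of softmax is known [10], but it does not reflect the decay with the degree that matters here. Kim, Papamakarios, and Mnih [11] use a logarithmic bound on a Gaussian-weighted mean squared distance, and a version of it enters Theorem 4. The arcsine and square-root substitutions below are classical tools in statistics.

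## 3 Framework

### 3.1 Graph Representation

A graph is a set $E$ of ordered pairs from $\{1,\dots,m\}$ in which every node has an outgoing edge. Each edge has an original length $r_{ij}\ge0$ and an approximate length $\hat r_{ij}\ge0$. We call the graph *undirected* if $E$, $r$, and $\hat r$ are symmetric. This includes symmetrized and mutual $t$-NN graphs, as well as dense graphs.

**Definition 1.** *A kernel is a nonconstant, continuously differentiable function $f:[0,\infty)\to(0,\infty)$. The weights are $w_{ij}=f(r_{ij})$ on $E$ and zero elsewhere. The degrees and the normalized Laplacian are*

$$
d_i=\sum_jw_{ij},\qquad A_{ij}=\frac{w_{ij}}{\sqrt{d_id_j}}.
$$

*The quantities $\hat w_{ij}$, $\hat d_i$, $\hat A$ are defined in the same way from $\hat r$.*

The Gaussian kernel is $f(r)=e^{-r^2/2}$, with $\theta=\max|f'|=e^{-1/2}$. Lengths are measured in units of the bandwidth, so fixed edge-dependent bandwidths are covered as well. Table 1 collects the remaining notation.

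TABLE 1. Notation

| Symbol | Meaning |
|---|---|
| $\delta,\ \hat\delta,\ \delta_*$ | $\min_i d_i$, $\ \min_i\hat d_i$, $\ \min(\delta,\hat\delta)$ |
| $h$ | largest number of edges entering a node |
| $u_{ij}$ | $\hat r_{ij}-r_{ij}$ |
| $Q_i,\ Q$ | $\sum_{j:(i,j)\in E}u_{ij}^2$, $\ \sum_iQ_i$ |
| $\gtrsim,\ \asymp$ | comparison up to absolute constants |

### 3.2 Inter-Graph Perturbation

Given a clustering, let $\lambda_{ij}=1$ if $(i,j)$ is an edge between different clusters, and $\lambda_{ij}=0$ otherwise. The matrices $A_\beta$ and $\hat A_\beta$ keep the entries of $A$ and $\hat A$ with $\lambda_{ij}=1$.

**Definition 2.** *The inter-graph perturbation by $\epsilon_1,\dots,\epsilon_m$ has $r_{ij}=\|x_i-x_j\|$ on all edges. It has $\hat r_{ij}=\|x_i+\epsilon_i-x_j-\epsilon_j\|$ if $\lambda_{ij}=1$, and $\hat r_{ij}=r_{ij}$ otherwise.*

As in the analysis of [1], the edge set is fixed and the approximate weights are normalized by their own degrees. We have

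$$
\|A_\beta-\hat A_\beta\|_F\le\|A-\hat A\|_F,\qquad Q\le Q_\epsilon:=\sum_{i,j}\lambda_{ij}\|\epsilon_i-\epsilon_j\|^2, \tag{2}
$$

where the second estimate is the triangle inequality. It therefore suffices to bound $\|A-\hat A\|_F^2$ in terms of $Q$.

## 4 Theoretical Analysis

### 4.1 Sharp Error Bound of Inter-Graph

**Theorem 1.** *Let $f$ be the Gaussian kernel, and let the lengths be arbitrary.*

*(a) Every undirected graph satisfies*

$$
\|A-\hat A\|_F^2\le\frac{\theta^2}{\delta\hat\delta}\,Q. \tag{3}
$$

*(b) Every directed graph satisfies*

$$
\|A-\hat A\|_F^2\le\frac32\Big(1+\frac h{\delta_*}\Big)\frac{\theta^2}{\delta\hat\delta}\,Q. \tag{4}
$$

**Proof.** We rescale the two versions of each row so that their sums agree. Put

$$
s_i=\sqrt{\hat d_i/d_i},\qquad \rho_i=\sqrt{d_i\hat d_i},\qquad Z_{ij}(s)=s\,w_{ij}-\hat w_{ij}/s .
$$

Then $\sum_jZ_{ij}(s_i)=\rho_i-\rho_i=0$. The first lemma reduces the error to these rescaled differences.

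**Lemma 1.** *For every kernel and every edge,*

$$
(A_{ij}-\hat A_{ij})^2\le\frac{Z_{ij}(s_i)^2+Z_{ij}(s_j)^2}{2\rho_i\rho_j}.
$$

*Proof of Lemma 1.* Since $d_i=\rho_i/s_i$ and $\hat d_i=\rho_is_i$,

$$
\rho_i\rho_j(A_{ij}-\hat A_{ij})^2=w_{ij}^2s_is_j+\frac{\hat w_{ij}^2}{s_is_j}-2w_{ij}\hat w_{ij}.
$$

Now use $s_is_j\le(s_i^2+s_j^2)/2$ and $(s_is_j)^{-1}\le(s_i^{-2}+s_j^{-2})/2$. □

The second lemma provides the cancellation. We state it for a general kernel.

**Lemma 2.** *Suppose that $b,K>0$ satisfy*

$$
b^2f'(r)^2\le K f(r)\big(2b-f(r)\big)\qquad\text{for all }r\ge0. \tag{5}
$$

*Then, for every edge and every $s>0$, with $\nu=s-1/s$,*

$$
\big(Z_{ij}(s)-b\nu\big)^2\le b^2\nu^2+Ku_{ij}^2. \tag{6}
$$

*Consequently, $\sum_jZ_{ij}(s_i)^2\le KQ_i$.*

*Proof of Lemma 2.* By (5), $0<f\le2b$. Hence $f=b(1+\sin\psi)$ for the continuous function $\psi=\arcsin(f/b-1)$. On the set where $f<2b$,

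$$
|\psi'|=\frac{|f'|}{\sqrt{f(2b-f)}}\le\frac{\sqrt K}{b},
$$

and elsewhere $\psi=\pi/2$. Thus $\psi$ is $(\sqrt K/b)$-Lipschitz. Write $\alpha=\psi(r_{ij})$ and $\hat\alpha=\psi(\hat r_{ij})$. Then

$$
\begin{aligned}
b^{-2}\big(Z_{ij}(s)-b\nu\big)^2&=(s\sin\alpha-s^{-1}\sin\hat\alpha)^2\\
&\le(s\sin\alpha-s^{-1}\sin\hat\alpha)^2+(s\cos\alpha-s^{-1}\cos\hat\alpha)^2\\
&=\nu^2+2-2\cos(\alpha-\hat\alpha)\\
&\le\nu^2+(\alpha-\hat\alpha)^2 .
\end{aligned}
$$

This proves (6), which can be written as $Z_{ij}(s)^2-2b\nu Z_{ij}(s)\le Ku_{ij}^2$. Take $s=s_i$ and sum over the edges leaving $i$. The linear term sums to zero. □

The Gaussian kernel satisfies (5) with $b=\theta$ and $K=\theta^2$. Indeed, the condition reduces to $(1+r^2)e^{-r^2/2}\le2e^{-1/2}$, and the left side is largest at $r=1$.

For (a), symmetry gives $Z_{ij}(s_j)=Z_{ji}(s_j)$. Since $\rho_i\rho_j\ge\delta\hat\delta$, the two lemmas yield

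$$
\|A-\hat A\|_F^2\le\frac1{\delta\hat\delta}\sum_{i,j}Z_{ij}(s_i)^2\le\frac{KQ}{\delta\hat\delta}. \tag{7}
$$

For (b), we must bound $\sum_{i,j}Z_{ij}(s_j)^2$ separately. The squared derivative of $\sqrt f$ is $r^2e^{-r^2/2}/4\le\theta^2/2$. By the triangle inequality,

$$
\Big(\sqrt{\hat d_j}-\sqrt{d_j}\Big)^2\le\sum_l\big(\sqrt{\hat w_{jl}}-\sqrt{w_{jl}}\big)^2\le\frac{\theta^2Q_j}2 .
$$

It follows that

$$
\nu_j:=s_j-1/s_j=\Big(\sqrt{\hat d_j}-\sqrt{d_j}\Big)\big(d_j^{-1/2}+\hat d_j^{-1/2}\big)
$$

satisfies $\nu_j^2\le2\theta^2Q_j/\delta_*$. By (6), $Z_{ij}(s_j)^2\le4\theta^2\nu_j^2+2\theta^2u_{ij}^2$. At most $h$ edges enter $j$, so

$$
\sum_{(i,j)\in E}\big(Z_{ij}(s_i)^2+Z_{ij}(s_j)^2\big)\le\Big(3+\frac{8\theta^2h}{\delta_*}\Big)\theta^2Q .
$$

Since $8\theta^2=8/e<3$, Lemma 1 gives (4). □

**Corollary 1.** *Fix the data, and let the $\epsilon_i$ be independent and centered, with $\mathrm{Var}(\epsilon_i)=\mathbb E\|\epsilon_i\|^2$. Suppose that $d_i\ge\delta_0$ and $\hat d_i\ge(1-\eta)d_i$ for all $i$, where $0\le\eta<1$. For an undirected Gaussian graph,*

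$$
\mathbb E\|A_\beta-\hat A_\beta\|_F^2\le\frac{\theta^2}{(1-\eta)\delta_0^2}\sum_{i,j}\lambda_{ij}\big(\mathrm{Var}(\epsilon_i)+\mathrm{Var}(\epsilon_j)\big).
$$

*For a directed graph, the same bound holds with the extra factor $\frac32\big(1+\frac{h}{(1-\eta)\delta_0}\big)$.*

**Proof.** Combine Theorem 1 with (2) and take expectations. □

**Remarks.** The setting of (1) is $\eta=o(1)$. For undirected graphs, Corollary 1 improves (1) by the factor $3(1-\eta)(1+c_1tm/\delta_0^2)$, which is of order at least $m/t$ when $\delta_0\le t$. For directed $t$-NN graphs it improves both terms, because $h\le m$ and $\delta_0\le t$. The gain is again of order at least $m/t$ when $h=O(t)$.

Theorem 1 also applies directly to center replacement, where $\epsilon_i=\mu(i)-x_i$ and $\mu(i)$ is the center of the cluster of $x_i$. In the undirected case,

$$
\|A_\beta-\hat A_\beta\|_F^2\le\frac{4\theta^2}{\delta\hat\delta}\sum_i\Big(\sum_j\lambda_{ij}\Big)\|x_i-\mu(i)\|^2 .
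$$

Thus a weighted $k$-means cost controls the error, as suggested in [1], without any noise model.

### 4.2 Optimal Constant for General Kernels

Condition (5) is also necessary, so it determines the best constant for each kernel.

**Theorem 2.** *Let $f$ be a kernel and $K>0$. The inequality $\|A-\hat A\|_F^2\le KQ/(\delta\hat\delta)$ holds for all undirected graphs and all lengths if and only if (5) holds for some $b>0$.*

**Proof.** Sufficiency is (7). For necessity, fix $r_1,r_2>0$ and positive integers $n_1,n_2$. Write $f_l=f(r_l)$ and $g_l=f'(r_l)$. Choose $y_1>0>y_2$ with $\sum_ln_lf_ly_l=0$.

Split the complete bipartite graph with $n_1+n_2$ nodes on each side into perfect matchings. Give $n_l$ of the matchings the original length $r_l$ and the approximate length $r_l+\sigma g_ly_l$. Both weighted graphs are regular, and the original degree is $d=\sum_ln_lf_l$. At $\sigma=0$, an entry of $\hat A$ of type $l$ has derivative $v_l/d$, where

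$$
v_l=g_l^2y_l-\frac{f_l}d\sum_{l'}n_{l'}g_{l'}^2y_{l'} .
$$

Put $S=\sum_ln_lg_l^2y_l^2$. Letting $\sigma\to0$ in the assumed inequality gives $\sum_ln_lv_l^2\le KS$. We also have $\sum_ln_lv_l=0$ and $\sum_ln_lv_ly_l=S$. Hence $S=\sum_ln_lv_l(1+y_l)$, and the Cauchy–Schwarz inequality gives $S\le K\sum_ln_l(1+y_l)^2$.

Define $G(r,y)=K(1+y)^2-f'(r)^2y^2$. We have shown that $\sum_ln_lG(r_l,y_l)\ge0$. Dividing by $n_1f_1y_1=-n_2f_2y_2>0$ gives

$$
\frac{G(r_1,y_1)}{f(r_1)y_1}\ge\frac{G(r_2,y_2)}{f(r_2)y_2}.
$$

This holds whenever $f_1y_1/(f_2y_2)$ is rational. By continuity, it holds for all $r_1,r_2\ge0$ and $y_1>0>y_2$.

Choose a real number $2\xi$ between the supremum of the right side and the infimum of the left side. Then

$$
G(r,y)-2\xi f(r)y=(K-f'^2)y^2+2(K-\xi f)y+K\ge0
$$

for all $r\ge0$ and all real $y$. The discriminant is nonpositive, so $Kf'^2\le\xi f(2K-\xi f)$. Since $f$ is nonconstant, $\xi>0$. Taking $b=K/\xi$ gives (5). □

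**Remarks.** Since $f(2b-f)\le b^2$, the optimal $K$ is at least $\sup f'^2$. Equality holds for the Gaussian kernel, and for $e^{-r}$ with $b=1$. A Lipschitz kernel need not admit any finite $K$, because (5) forces $f'^2/f$ to be bounded.

### 4.3 Error Bound for Arbitrary Degrees

From now on the kernel is Gaussian. Bound (3) weakens when a degree is very small, as can happen when cluster centers are far apart. The next theorem covers this case. It allows $\hat a=0$, which assumes nothing about the approximate degrees.

**Theorem 3.** *Let the graph be undirected, with $\delta\ge a>0$ and $\hat\delta\ge\hat a$, where $0\le\hat a\le a$. Put $a'=\max(1,\hat a)$. Then*

$$
\|A-\hat A\|_F^2\le25\,\Phi\,Q,\qquad
\Phi=\begin{cases}\log(e/a),&a<1,\\[4pt] \dfrac1{aa'\log(ea/a')},&a\ge1.\end{cases}
$$

**Proof.** Put $P_{ij}=w_{ij}/d_i$ and $q_{ij}=\sqrt{P_{ij}}$, and define $\hat P$ and $\hat q$ likewise. Let $q_i$ denote the row $(q_{ij})_j$. For $\tau\in[0,1]$, an argument $(\tau)$ means that a quantity is computed from the lengths $r_{ij}+\tau u_{ij}$. We need three estimates.

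**Lemma 3.** *For every node $i$ and every $\tau\in[0,1]$,*

$$
\log\frac{d_i}{d_i(\tau)}\le\sum_jP_{ij}\Big(r_{ij}|u_{ij}|+\frac{u_{ij}^2}2\Big), \tag{8}
$$

$$
\|q_i-\hat q_i\|^2\le\min\Big\{2,\ \frac14\max_{\tau}\sum_jP_{ij}(\tau)r_{ij}(\tau)^2u_{ij}^2\Big\}. \tag{9}
$$

*Moreover,*

$$
\|A-\hat A\|_F^2\le\frac4{\max(1,\delta_*)}\sum_i\|q_i-\hat q_i\|^2. \tag{10}
$$

*Proof of Lemma 3.* We have $d_i(\tau)/d_i=\sum_jP_{ij}\exp(-\tau r_{ij}u_{ij}-\tau^2u_{ij}^2/2)$, so Jensen's inequality gives (8).

The rows $q_i$ and $\hat q_i$ are nonnegative unit vectors, so their squared distance is at most $2$. Differentiation shows that $4\|q_i'(\tau)\|^2$ is the variance of $j\mapsto r_{ij}(\tau)u_{ij}$ under the probabilities $P_{ij}(\tau)$. Bounding the variance by the second moment and integrating gives (9).

Finally, $A_{ij}=q_{ij}q_{ji}$, and hence

$$
A_{ij}-\hat A_{ij}=q_{ji}(q_{ij}-\hat q_{ij})+\hat q_{ij}(q_{ji}-\hat q_{ji}).
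$$

Weights are at most $1$, so all entries of $q$ and $\hat q$ are at most $\max(1,\delta_*)^{-1/2}$. This gives (10). □

*Case $a\ge1$.* The function $g(y)=y\log(ea/y)$ increases on $(0,a]$. Therefore $\Phi=1/(a\,g(a'))\ge a^{-2}$.

Call $i$ *weak* if $\hat d_i<a/2$. An edge with no weak endpoint has $\rho_i\rho_j\ge a^2/2$. By Lemmas 1 and 2, these edges contribute at most $2\theta^2Q/a^2\le\Phi Q$.

Charge every other edge to an endpoint $i$ of smaller approximate degree. This endpoint is weak. Put $y_i=\max(1,\hat d_i)\in[a',a]$. If $j$ is the other endpoint, then

$$
(A_{ij}-\hat A_{ij})^2\le P_{ij}P_{ji}+\hat P_{ij}\hat P_{ji}\le\frac{P_{ij}}a+\frac{\hat P_{ij}}{y_i}.
$$

Counting both orientations, node $i$ is charged at most $2/a+2/y_i\le4/y_i$.

We now bound this charge by a multiple of $Q_i$. Let $L=\log(a/\hat d_i)>\log2$. Since $w_{ij}r_{ij}^2\le2/e$, we have $\sum_jP_{ij}^2r_{ij}^2\le2/(ea)$. By (8) and the Cauchy–Schwarz inequality,

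$$
L\le\sqrt{\frac{2Q_i}{ea}}+\frac{Q_i}{2a}\le\frac1e+\frac{Q_i}a .
$$

Using $L>\log 2$, we obtain

$$
\frac{Q_i}a\ge L-\frac1e\ge\frac{1+L}6\ge\frac{g(y_i)}{6y_i}\ge\frac{g(a')}{6y_i}.
$$

Hence $4/y_i\le24\Phi Q_i$. Summing over the weak nodes completes this case.

*Case $a<1$.* Put $\ell=\log(1/a)$. For every $\tau$,

$$
P_{ij}(\tau)r_{ij}(\tau)^2=2P_{ij}(\tau)\log\frac1{P_{ij}(\tau)d_i(\tau)}\le\frac2e+2\max\Big(0,\log\frac1{d_i(\tau)}\Big). \tag{11}
$$

Suppose first that $Q_i\le1$. By (8), the Cauchy–Schwarz inequality, and (11) at $\tau=0$,

$$
\log\frac1{d_i(\tau)}\le\ell+\sqrt{2/e+2\ell}+\frac12\le2\ell+1+\frac1e .
$$

The right side of (11) is therefore at most $4(1+\ell)$, and (9) gives $\|q_i-\hat q_i\|^2\le(1+\ell)Q_i$. If $Q_i>1$, then (9) gives $\|q_i-\hat q_i\|^2\le2Q_i$. By (10), the total error is at most $8(1+\ell)Q=8\Phi Q$. □

**Remarks.** The two graphs play symmetric roles, so the condition $\hat a\le a$ loses no generality. For $a\ge1$, the coefficient has order $a^{-2}$ if the degrees are preserved up to a constant factor, and order $1/(a\log(ea))$ if nothing is known about them. Theorem 5(c) shows that both orders are attained. This identifies the exact cost of dropping all control on the approximate degrees.

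### 4.4 Error Bound for Bounded Noise

When degrees are much smaller than the number of neighbors, most edges are light, but $Q$ counts them fully. For bounded noise, their number matters only logarithmically.

**Theorem 4.** *Let the graph be undirected, let $\bar t=|E|/m$, and suppose that $|u_{ij}|\le\kappa$ on all edges. Then*

$$
\|A-\hat A\|_F^2\le\frac{8\kappa^2m}{\max(1,\delta_*)}\log\frac{e\bar t}{\delta}.
$$

**Proof.** Let $n_i\ge d_i\ge\delta$ be the number of neighbors of $i$. Put $R(\tau)=\sqrt{2\log(n_i/d_i(\tau))}$. A distribution on $n_i$ points has entropy at most $\log n_i$, so the identity in (11) gives

$$
\sum_jP_{ij}(\tau)r_{ij}(\tau)^2\le R(\tau)^2 .
$$

By (8), $R(\tau)^2\le R(0)^2+2\kappa R(0)+\kappa^2$. If $\kappa\le1$, then (9) gives

$$
\|q_i-\hat q_i\|^2\le\frac{\kappa^2}4\big(R(0)+1\big)^2\le\kappa^2\log\frac{en_i}\delta .
$$

If $\kappa>1$, then $\|q_i-\hat q_i\|^2\le2\le2\kappa^2\log(en_i/\delta)$. Substitute these bounds into (10) and use concavity of the logarithm. □

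**Remarks.** Suppose that $\delta\ge c_0m$, $\hat\delta\ge(1-\eta)c_0m$, and $\|\epsilon_i\|\le\sigma$. Taking $\kappa=2\sigma$ bounds the error by

$$
\frac{32\sigma^2\log(e/c_0)}{(1-\eta)c_0}.
$$

In comparison, for a dense inter-graph with variances of order $\sigma^2$, the right side of (1) has order $\sigma^2c_0^{-4}$.

## 5 Worst-Case Examples

We now show that the bounds are tight even for Euclidean $t$-NN graphs, and even when only the inter-graph error is counted.

**Theorem 5.** *Write $\mathrm{Err}=\|A_\beta-\hat A_\beta\|_F^2$. There are inter-graph perturbations of Gaussian $t$-NN graphs, with $Q_\epsilon>0$, that have the following properties. The graphs in (a), (c), and (d) are undirected.*

*(a) Under center replacement, $\delta\hat\delta\,\mathrm{Err}/(\theta^2Q_\epsilon)$ can be arbitrarily close to $1$. This holds for every $t=3n-1$ with $n$ even.*

*(b) For all integers $n,L\ge1$, there is an example with $t=2n-1$, $h=(L+2)n-1$, and $\mathrm{Err}\gtrsim(1+h/\delta_*)Q_\epsilon/(\delta\hat\delta)$.*

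*(c) For all $a,\hat a$ as in Theorem 3, there is an example with $\delta\ge a$, $\hat\delta\ge\hat a$, and $\mathrm{Err}\gtrsim\Phi Q_\epsilon$.*

*(d) For all integers $p\ge2$ and $N\ge3$, and all sufficiently small $\kappa$, there is an example with $t=Np-1$, $\delta=2p-1$, $|u_{ij}|\le\kappa$, and $\mathrm{Err}\gtrsim\kappa^2(m/\delta_*)\log(et/\delta)$.*

**Proof.** (a) Let $\mu_1,\dots,\mu_N$ be the vertices of a regular $N$-gon with unit sides, where $N\ge5$. Let $v_l$ be the unit tangent to the circumcircle at $\mu_l$, oriented toward increasing $l$. Cluster $l$ consists of $n$ points $x_i=\mu_l+\sigma\zeta_iv_l$, half with $\zeta_i=1$ and half with $\zeta_i=-1$. Its center is $\mu_l$. For small $\sigma$, the $t$ neighbors of a point are the other points of its cluster and the points of the two adjacent clusters.

For $i$ in cluster $l$ and $j$ in cluster $l\pm1$, we have $\hat r_{ij}=1$ and

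$$
r_{ij}=1\pm\sigma\cos(\pi/N)(\zeta_j-\zeta_i)+O(\sigma^2).
$$

The first-order terms sum to zero in each row. Thus all original and approximate degrees equal $d+O(\sigma^2)$, where $d=n-1+2ne^{-1/2}$. Since $|f'(1)|=\theta$,

$$
(A_{ij}-\hat A_{ij})^2=\frac{\theta^2\sigma^2\cos^2(\pi/N)(\zeta_j-\zeta_i)^2}{d^2}+O(\sigma^3).
$$

Over a pair of adjacent clusters, $(\zeta_j-\zeta_i)^2$ averages to $2$, and $\|\epsilon_i-\epsilon_j\|^2$ averages to $2\sigma^2$. The ratio in (a) therefore tends to $\cos^2(\pi/N)$ as $\sigma\to0$. Let $N\to\infty$.

(b) Let $v_0,\dots,v_L$ be orthonormal. Place a cluster of $n$ coincident points at each of $0,v_0,2v_1,\dots,2v_L$. Each point links to the rest of its own cluster. The points at $0$ also link to those at $v_0$, and all other points also link to those at $0$. Then $h=(L+2)n-1$, and all degrees have order $n$.

Move the cluster at $v_0$ to $(1+\sigma)v_0$, with $\sigma$ small. Then $Q_\epsilon=2n^2\sigma^2$. The degrees at $0$ decrease by a relative amount of order $\sigma$. The outgoing weights at $2v_1,\dots,2v_L$ do not change. Hence each of the $Ln^2$ entries from these clusters to the cluster at $0$ changes by an amount of order $\sigma/n$. It follows that

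$$
\mathrm{Err}/Q_\epsilon\gtrsim L/n^2\asymp(1+h/\delta_*)/(\delta\hat\delta).
$$

In the remaining examples, $t=m-1$ and every point is its own cluster.

(c) Suppose that $a\ge1$. Take $m=8(\lceil a\rceil+1)$ coincident points. Move $p=\lceil a'\rceil+1$ of them by a common vector of length $R$, where $e^{-R^2/2}=p/m$. Then $\delta=m-1\ge a$ and $\hat\delta\ge p-1\ge\hat a$.

The moved points have approximate degree at most $2p$. Between two of them, $\hat A_{ij}\ge1/(2p)$, whereas $A_{ij}=1/(m-1)\le1/(4p)$. Therefore

$$
\mathrm{Err}\ge\frac{p(p-1)}{16p^2}\ge\frac1{32},\qquad Q_\epsilon\le4pm\log\frac mp\asymp\frac1\Phi .
$$

Suppose that $a<1$. Take an equilateral triangle of side $R$, where $e^{-R^2/2}=3a/4$. Move vertex $1$ outward along its altitude by a small distance $\sigma$. All degrees remain above $a$, and $Q_\epsilon=4\sigma^2$. The entry $\hat A_{23}=w_{23}/(w_{23}+\hat w_{12})$ has derivative $\sqrt3R/8$ at $\sigma=0$. Hence $\mathrm{Err}/Q_\epsilon\gtrsim R^2\asymp\log(e/a)$.

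(d) Place $p$ coincident points at each of the $N$ vertices of a regular simplex of side $R$, where $e^{-R^2/2}=1/(N-1)$. All degrees equal $2p-1$. Dilate the simplex to side $R+\kappa$. Each of the $m(p-1)$ entries between coincident points becomes

$$
\big(p-1+pe^{-R\kappa-\kappa^2/2}\big)^{-1}.
$$

Its derivative at $\kappa=0$ is $pR/(2p-1)^2\ge R/(4p)$. For small $\kappa$, we obtain

$$
\mathrm{Err}\gtrsim\frac{m\kappa^2R^2}p\asymp\frac{\kappa^2m}{\delta_*}\log\frac{et}\delta .\qquad\square
$$

**Remarks.** Distant copies of these examples give arbitrarily large $m$ with the same $t$ and the same ratios, so the lower bounds hold for sparse graphs. In (b), $h$ is comparable to $m$, and the ratio $\mathrm{Err}/Q_\epsilon$ has order $m/t^3$. This is the order of the second coefficient in (1). By (4), a ratio of this size with $\delta_*\asymp t\ll m$ requires a node with in-degree of order $m$.

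## 6 Conclusions

We proved deterministic error bounds for the inter-graph approximation of [1]. For undirected Gaussian graphs, the squared Frobenius error is at most $\theta^2Q/(\delta\hat\delta)$, and center replacement itself shows that the constant is optimal. We characterized the corresponding constant for all positive smooth kernels. For directed graphs, arbitrary degrees, and bounded noise, our bounds are optimal in the worst case up to absolute constants, which we have not tried to minimize.
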